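\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sg}{\mathsf{g}}

\title{\LARGE\bf Exact and Approximate Wasserstein Penalties under Partial Observations: A Sharp Sample Threshold for Fully Actuated Linear-Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax control with a Wasserstein penalty is a method for designing controllers from disturbance samples. For partially observable systems, Hakobyan and Yang replaced the penalty with its Gelbrich bound to make the problem tractable. In this paper, we ask how the controller would perform out of sample without this replacement. We consider uniformly bounded linear-quadratic problems with $n$ states, a fixed horizon, a known initial state and Gaussian noise. The penalty is centered at the empirical distribution of $N$ samples per stage. For well-conditioned, fully actuated systems whose initial state has norm of order $\sqrt n$, we show that the exact minimax policies have a sharp threshold at $\log N=\cI+o(n)$. Here, $e^{2\cI}$ is the determinant of the last Kalman innovation covariance divided by that of the sensor noise covariance. Below the threshold, with high probability, their true cost exceeds the optimum by a constant factor for every admissible penalty parameter. Above it, a sufficiently large parameter is asymptotically optimal. With the Gelbrich penalty, $N/n\to\infty$ suffices. Thus, when $\cI$ is proportional to $n$, the approximate problem needs exponentially fewer samples than the problem it approximates.
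\end{abstract}

\section{Introduction}\label{sec:intro}

The distribution of the disturbances acting on a control system is often known only through samples. Wasserstein distributionally robust control (WDRC) guards against the resulting errors by letting an adversary perturb the empirical distribution, subject to a transport constraint or a transport penalty~\cite{yang,kimyang}. For linear-quadratic (LQ) problems with full-state observations, the penalized problem is solved by an affine policy that uses the data only through the sample means~\cite{kimyang}.

Partial observations destroy this structure. Hakobyan and Yang~\cite{hy22,hy24} therefore replace the Wasserstein distance with the Gelbrich bound, which depends only on means and covariances. They obtain a controller from a Riccati equation, a semidefinite program and a Kalman filter. The replacement is presented as trading information for tractability~\cite[Remark~1]{hy24}. This raises a question: would a designer with unlimited computing power obtain a better controller for the true system by solving the exact problem?

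Existing results do not answer it. Affine policies are optimal in several partially observable WDRC models with Gaussian or elliptical nominal distributions~\cite{task23,task25,nylof}, which excludes empirical ones. For empirical centers, Martin and Belgioioso~\cite{martin} give a sufficient sample size that is exponential in the dimension, with the design restricted to linear policies. A sufficient condition of this kind need not reflect a real obstruction. Indeed, Gao~\cite{gao} shows that a suitable radius avoids the curse of dimensionality for loss classes of controlled complexity. Without robustness, on the other hand, Bayes rules built on empirical priors are known to fail in high dimensions. Examples are the collapse of particle filters~\cite{bbl}, the relative entropy threshold for importance sampling~\cite{cd}, and memorization in diffusion models~\cite{biroli}. One might expect a well-tuned adversary to prevent such overfitting. To our knowledge, no sample-size lower bound valid for all tunings has been proved for WDRC.

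In this work, we determine the sample complexity of the exact penalized problem over all measurable output-feedback policies. The horizon $T$ is fixed, the true noise is Gaussian, the initial state is known, and the system matrices remain bounded as the state dimension $n$ grows. The critical sample size is
\[
e^{\cI}=\sqrt{\det(C\bar P_{T-1|T-2}C^\top+M)/\det M}
\]
up to a factor $e^{o(n)}$, where $\bar P_{T-1|T-2}$ is the Kalman prediction covariance and $M$ is the sensor noise covariance. The lower bound assumes a well-conditioned, fully actuated system and an initial state with norm of order $\sqrt n$. It holds simultaneously for all admissible penalty parameters, so even a tuning rule that knows the true distribution cannot avoid it (Section~\ref{sec:exact}). In contrast, the Gelbrich penalty attains any fixed accuracy per state with $O(n)$ samples. We prove this both for near-optimal policies of the Gelbrich-penalized game and for the algorithm of~\cite{hy22} (Section~\ref{sec:gelbrich}). Finally, we evaluate the threshold for a simple family of systems (Section~\ref{sec:example}).

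\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Relative entropy and mutual information, both in nats, are denoted by $\mathrm D(\cdot\|\cdot)$ and $\mathrm I(\cdot\,;\cdot)$. The symbols $c,c_0,c_1,\dots$ denote constants, at least one, that depend only on $T$ and on the bound $\kappa$ introduced below. The value of $c$ may change between occurrences.

\subsection{Problem Setup}

We study the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$ and horizon $T\ge2$. The noise $v_t\sim\cN(0,M)$ is independent of the past. The state $x_0$ is known, so we omit $y_0$. A policy $\pi\in\Pi$ selects $u_t$ as a Borel function of $I_t:=(y_1,\dots,y_t,u_0,\dots,u_{t-1})$. The total cost is
\[
\mathcal C:=x_T^\top Q_fx_T+\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t),
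\]
where $Q,Q_f\succeq0$ and $R\succ0$.

The true disturbances are independent with law $\mathbb P^\circ:=\cN(0,\Sigma)$. Let $J^\circ(\pi)$ be the expected cost under this law. It is minimized by the linear-quadratic-Gaussian (LQG) policy $\pi^\circ$, and the \emph{regret} of $\pi$ is
\[
\cR(\pi):=J^\circ(\pi)-J^\circ(\pi^\circ).
\]

\begin{assumption}\label{ass:bdd}
We have $n_u,n_y\le n$ and $\|x_0\|^2\le\kappa n$. The matrices $A$, $B$, $C$, $Q$, $Q_f$, $R^{\pm1}$, $M^{\pm1}$ and $\Sigma^{\pm1}$ have norm at most $\kappa$.
\end{assumption}

Assumption~\ref{ass:bdd} is in force throughout. It implies $J^\circ(\pi^\circ)\le cn$, so a regret of order $n$ is a loss by a constant factor.

The designer does not know $\mathbb P^\circ$ but has independent samples $w_t^{(i)}\sim\mathbb P^\circ$ for $1\le i\le N$ and $0\le t<T$. The nominal distribution is $\mathbb Q_t:=\frac1N\sum_i\delta_{w_t^{(i)}}$, with mean $\hat w_t$ and covariance $\hat\Sigma_t$. We write $w$ and $\hat w$ for the stacked vectors $(w_t)$ and $(\hat w_t)$.

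\subsection{Exact and Approximate Penalties}

As in~\cite{hy22}, an adversary policy $\gamma$ selects the conditional law $\mathbb P_t$ of $w_t$ as a Borel function of $I_t$. With $W_2$ denoting the 2-Wasserstein distance, the exact objective is
\begin{equation}\label{FW}
F^W_\lambda(\pi):=\sup_\gamma\E^{\pi,\gamma}\Big[\mathcal C-\lambda\sum_{t=0}^{T-1}W_2(\mathbb P_t,\mathbb Q_t)^2\Big].
\end{equation}
The supremum is over policies with finite expected penalty. The approximate objective $F^G_\lambda$ is obtained by replacing $W_2$ with the Gelbrich distance $\mathrm G$. For laws with moments $(m,\Xi)$ and $(m',\Xi')$, it is given by $\mathrm G^2:=\|m-m'\|^2+\mathrm B^2(\Xi,\Xi')$, where
\[
\mathrm B^2(\Xi,\Xi'):=\Tr[\Xi+\Xi'-2(\Xi^{1/2}\Xi'\Xi^{1/2})^{1/2}].
\]
It equals the $W_2$ distance between the Gaussian laws with these moments~\cite{gelbrich}, and hence satisfies the triangle inequality.

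Let $\Phi:=BR^{-1}B^\top-\lambda^{-1}I$, and consider the recursion
\begin{equation}\label{ric}
P_T=Q_f,\quad P_t=Q+A^\top(I+P_{t+1}\Phi)^{-1}P_{t+1}A.
\end{equation}
We call $\lambda>0$ \emph{admissible} if $\lambda I\succ P_t$ for $t=1,\dots,T$, which is~\cite[Assumption~1]{hy22}. Every sufficiently large $\lambda$ is admissible. The matrices obtained for $\lambda=\infty$ are denoted by $P_t^\circ$.

An \emph{exact policy} at $\lambda$ is a minimizer of $F_\lambda^W$ over $\Pi$ with finite value. Our main object is
\[
\cR^W:=\inf\{\cR(\pi)\mid\pi\text{ is exact at an admissible }\lambda\}.
\]
This is the regret of the exact method under the best tuning for the given data.

\section{Sample Threshold for the Exact Penalty}\label{sec:exact}

We do not compute the exact policy. Instead, we show that a large $\lambda$ ties it to the Bayes rule for the empirical distribution, whereas a moderate $\lambda$ biases its first input. We then find how many samples such a Bayes rule needs.

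\subsection{Reformulation as an Estimation Problem}

We use purified outputs~\cite{bental,task23}. Write $x_t=x_t^u+\zeta_t$, where
\[
x^u_{t+1}=Ax_t^u+Bu_t,\qquad\zeta_{t+1}=A\zeta_t+w_t,
\]
with $x_0^u=x_0$ and $\zeta_0=0$. Let $R_t:=R+B^\top P^\circ_{t+1}B$, $K_t^\circ:=-R_t^{-1}B^\top P^\circ_{t+1}A$ and $Z_t:=R_t^{1/2}K_t^\circ$. Define
\begin{align*}
\eta_t&:=M^{-1/2}(y_t-Cx_t^u)=M^{-1/2}(C\zeta_t+v_t),\\
a_t&:=R_t^{1/2}(u_t-K_t^\circ x_t^u).
\end{align*}
These transformations are causally invertible. Thus, a control policy is the same as a sequence of Borel maps $a_t(\eta_{1:t})$. For a fixed control policy, $I_t$ and $\eta_{1:t}$ determine each other. The supremum in~\eqref{FW} can therefore be taken over adversaries that are functions of $\eta_{1:t}$. Under such an adversary, the law of $(w,\eta)$ does not depend on the controller.

\begin{lemma}\label{lem:est}
There are matrices $U_t$ with $\|U_t\|\le c$, such that $U_tw$ depends only on $w_t,\dots,w_{T-1}$, and a function $\ell$ with $0\le\ell(w)\le c(n+\|w\|^2)$, for which
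\begin{equation}\label{cost}
\mathcal C=\sum_{t=0}^{T-1}\|a_t-Z_t\zeta_t-U_tw\|^2+\ell(w).
\end{equation}
Consequently, with expectations under the true law,
\begin{equation}\label{regret}
\cR(\pi)=\sum_{t=0}^{T-1}\E\|a_t-a_t^\circ\|^2,\quad a_t^\circ:=Z_t\E[\zeta_t\mid\eta_{1:t}].
\end{equation}
\end{lemma}

\begin{proof}
If $w$ is known in advance, the optimal cost-to-go $V_t$ is a nonnegative quadratic form in $(x_t,w_t,\dots,w_{T-1})$. Its matrix has norm at most $c$, and its $x_t$-block is $P_t^\circ$. By completing the square, the stage cost plus $V_{t+1}-V_t$ equals $\|R_t^{1/2}(u_t-K_t^\circ x_t)-U_tw\|^2$ for a matrix $U_t$ as stated. Summation gives~\eqref{cost} with $\ell=V_0$. Under the true law, $\E[U_tw\mid\eta_{1:t}]=0$, which gives~\eqref{regret}.
\end{proof}

For a stage $1\le k<T$, we abbreviate
\[
\eta:=\eta_{1:k},\qquad z:=(\Sigma^{-1/2}w_0,\dots,\Sigma^{-1/2}w_{k-1}).
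\]
Then $\eta$ equals $Hz$ plus standard Gaussian noise, where $\|H\|\le c$. The last block row $H_k$ of $H$ satisfies $H_kz=M^{-1/2}C\zeta_k$. Under the true law, $\eta\sim\cN(0,Y)$ and $z\mid\eta\sim\cN(L^\circ\eta,\Omega)$, where
\[
Y:=I+HH^\top,\ \ \Omega:=(I+H^\top H)^{-1},\ \ L^\circ:=\Omega H^\top.
\]
For $\bi=(i_0,\dots,i_{k-1})\in\{1,\dots,N\}^k$, let $z^\bi$ and $\zeta_k^\bi$ be the values of $z$ and $\zeta_k$ when $w_s=w_s^{(i_s)}$ for all $s<k$. The \emph{empirical posterior} is the probability vector
\[
\hat q_\eta(\bi)\propto\exp(-\|\eta-Hz^\bi\|^2/2).
\]
For $k=0$, both $\eta$ and $\bi$ are empty and $\zeta_0^\bi=0$.

\subsection{Structure of the Exact Policy}

The next lemma holds for arbitrary data.

\begin{lemma}\label{lem:struct}
Let $b\ge\sqrt n$ bound the norms of all samples. There are constants $c_0,c_1$ such that, for $0<\delta\le1$ and $\lambda\ge c_1/\delta^2$, an exact policy exists and is unique up to null sets. For every $0\le k<T$ and almost every $\eta$, it has the form
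\begin{equation}\label{form}
a_k(\eta)=Z_k\sum_\bi q(\bi)\zeta_k^\bi+U_k\hat w+e,
\end{equation}
where the probability vector $q$ and the vector $e$ depend on $\eta$ and satisfy
\begin{equation}\label{formb}
q\le\exp\big(c_0\delta(b^2+\|\eta\|^2)\big)\,\hat q_\eta,\qquad\|e\|\le c_0\delta b.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:struct}. In particular, the state estimate implicit in the exact policy stays near the convex hull of the sample trajectories. This already limits the benefit of the sensors. Let $\cR_{\rm ol}:=\sum_t\E\|a_t^\circ\|^2$, which by~\eqref{regret} is the regret of the best open-loop policy.

\begin{proposition}\label{prop:ol}
With $b$ as in Lemma~\ref{lem:struct}, the exact policy $\pi$ at any $\lambda\ge c_1$ satisfies
\[
\cR(\pi)\ge\cR_{\rm ol}-cb\big(\sqrt{\log N}+\sqrt{n/\lambda}\big).
\]
\end{proposition}

\begin{proof}
By~\eqref{regret}, $\cR(\pi)\ge\cR_{\rm ol}-2\sum_k\E[a_k^\top a_k^\circ]$. The vector $a_k^\circ$ is centered Gaussian with covariance at most $cI$. Lemma~\ref{lem:struct} with $\delta^2=c_1/\lambda$ gives
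\[
\E[a_k^\top a_k^\circ]\le\E\max_\bi(Z_k\zeta_k^\bi)^\top a_k^\circ+c\delta b\sqrt n.
\]
The maximum is over $N^k$ centered Gaussian variables with variance at most $cb^2$. Its mean is therefore at most $cb\sqrt{\log N}$.
\end{proof}

If $\log N=o(n)$, we can take $b=c\sqrt n$ with high probability. Then, as $\lambda\to\infty$, the exact policy improves on open-loop control by at most $o(n)$. This conclusion does not require full actuation. To cover every $\lambda$ and locate the threshold, we add the following condition.

\begin{assumption}\label{ass:inv}
The matrices $A$, $B$, $Q$ and $Q_f$ are invertible, with inverses of norm at most $\kappa$, and $\|x_0\|^2\ge n/\kappa$.
\end{assumption}

This assumption gives $P_t^\circ\succeq\kappa^{-1}I$ and hence $\|Z_t^{-1}\|\le c$.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{ass:bdd} and~\ref{ass:inv}, every exact policy $\pi$ at an admissible $\lambda$ satisfies
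\[
\sqrt{\cR(\pi)}\ge\frac{\sqrt n}{c\lambda}-c\|\hat w\|.
\]
\end{lemma}

The proof, in Appendix~\ref{app:bias}, determines $u_0$ from a translation symmetry of the game.

\subsection{Threshold via the Kalman Filter}

Let $\mathcal F(X):=X-XC^\top(CXC^\top+M)^{-1}CX$. The true prediction covariances are $\bar P_{1|0}=\Sigma$ and $\bar P_{k+1|k}=A\mathcal F(\bar P_{k|k-1})A^\top+\Sigma$. Set $\cI_0:=0$ and
\begin{equation}\label{Ik}
\cI_k:=\frac12\log\frac{\det(C\bar P_{k|k-1}C^\top+M)}{\det M},\quad\cI:=\cI_{T-1}.
\end{equation}

\begin{lemma}\label{lem:info}
Under the true law, $\mathrm I(w_0;\eta_{1:k})=\cI_k$, and
\[
\mathrm I(w_S;\eta_{1:k})\le\sum_{s\in S}\cI_{k-s}
\]
for all $S\subseteq\{0,\dots,k-1\}$. Moreover, $\cI_0\le\cI_1\le\dots\le\cI\le cn$.
\end{lemma}

\begin{proof}
Let $j_k:=\mathrm I(w_0;\eta_{1:k})$, which is nondecreasing in $k$. Time invariance gives $\mathrm I(w_s;\eta_{1:k}\mid w_{0:s-1})=j_{k-s}$. By the chain rule, $\mathrm I(w_{0:k-1};\eta_{1:k})=j_1+\dots+j_k$. Computing the entropy of $\eta_{1:k}$ from its innovations shows that this quantity also equals $\cI_1+\dots+\cI_k$. Thus, $j_k=\cI_k$. Since the disturbances are independent, conditioning on only part of $w_{0:s-1}$ cannot increase the information between $w_s$ and $\eta_{1:k}$. The chain rule over $S$ then gives the inequality. The bound $\cI\le cn$ follows from~\eqref{Ik}.
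\end{proof}

Lemma~\ref{lem:struct} allows the adversary to change the empirical posterior by exponentially large factors. For the lower bound, it is therefore not enough to show that $\hat q_\eta$ collapses. We must show that all such reweightings fail, and that the failure is visible in the estimate of the current state. For $\beta>0$, define
\begin{equation}\label{rho}
\rho_k^\beta:=\E_\eta\min_q\Big\|H_k\Big(\sum_\bi q(\bi)z^\bi-L^\circ\eta\Big)\Big\|^2.
\end{equation}
Here, $\eta\sim\cN(0,Y)$ is independent of the data. The minimum is over probability vectors with $q\le e^{\beta(n+\|\eta\|^2)}\hat q_\eta$.

The remaining results of this section concern a sequence of problems with $n\to\infty$ and $N\to\infty$, in which $\kappa$ and $T$ are fixed. Probabilities refer to the data.

\begin{proposition}\label{prop:filter}
Suppose that Assumption~\ref{ass:bdd} holds.

(a) If $\log N\le\cI-\epsilon n$ for a fixed $\epsilon>0$, then there is $\beta>0$ such that $\max_{1\le k<T}\rho_k^\beta\ge\beta n$ with probability tending to one.

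(b) If $(\log N-\cI)/\sqrt n\to\infty$, then, for $1\le k<T$,
\[
\frac1n\E_\eta\Big\|\sum_\bi\hat q_\eta(\bi)z^\bi-L^\circ\eta\Big\|^2\to0\quad\text{in probability}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:filter}. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:bdd} holds, and let $n,N\to\infty$ with $\kappa$ and $T$ fixed.

(a) If Assumption~\ref{ass:inv} also holds and $\log N\le\cI-\epsilon n$ for a fixed $\epsilon>0$, then there is $\epsilon'>0$, independent of $n$, such that $\cR^W\ge\epsilon'n$ with probability tending to one.

(b) If $(\log N-\cI)/\sqrt n\to\infty$, then $\cR^W/n\to0$ in probability.
\end{theorem}

\begin{proof}
Since $\E\|\hat w\|^2\le cn/N$, we have $\|\hat w\|/\sqrt n\to0$ in probability.

(a) We have $\log N\le cn$. By Gaussian concentration and a union bound, all samples have norm at most $b:=\sqrt{c_2n}$ with probability tending to one. Take $\beta$ from Proposition~\ref{prop:filter}(a), and let $0<\delta\le\min\{1,\beta/(c_0c_2)\}$. If $\pi$ is exact at some $\lambda\ge c_1/\delta^2$, then the vector $q$ in~\eqref{form} is feasible in~\eqref{rho}. Moreover,
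\begin{multline*}
H_k\Big(\sum_\bi q(\bi)z^\bi-L^\circ\eta\Big)\\
=M^{-1/2}CZ_k^{-1}(a_k-a_k^\circ-U_k\hat w-e).
\end{multline*}
Thus, on an event that does not depend on $\lambda$ and whose probability tends to one,
\[
\sqrt{\beta n}\le c\big(\sqrt{\cR(\pi)}+\|\hat w\|+\delta\sqrt n\big).
\]
Fix $\delta$ so small that also $c\delta\le\sqrt\beta/2$. This proves the bound for all $\lambda\ge c_1/\delta^2$. Lemma~\ref{lem:bias} proves it for all remaining admissible $\lambda$.

(b) Fix the data and let $\lambda\to\infty$ with $\delta^2=c_1/\lambda$. By~\eqref{formb}, $q\to\hat q_\eta$ and $e\to0$. Bounded convergence in~\eqref{regret} yields
\[
\cR^W\le c\|\hat w\|^2+c\sum_{k=1}^{T-1}\E_\eta\Big\|\sum_\bi\hat q_\eta(\bi)z^\bi-L^\circ\eta\Big\|^2.
\]
The claim follows from Proposition~\ref{prop:filter}(b).
\end{proof}

Part (a) covers every rule for selecting an admissible $\lambda$. This includes cross-validation and the minimization of a guaranteed-cost bound for any radius, as used in~\cite{kimyang,hy22}.

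\section{Performance Guarantee for the Gelbrich Penalty}\label{sec:gelbrich}

We now show that the approximation avoids this threshold. To isolate the effect of the penalty, we consider $F_\lambda^G$ over the same class $\Pi$ of all measurable policies. We also consider the policy $\pi_\lambda^{\rm HY}$ produced by the algorithm of~\cite{hy22}, of which we use only the following description. Let $r_T=0$, $S_T=0$ and
\begin{align*}
r_t&=A^\top(I+P_{t+1}\Phi)^{-1}(r_{t+1}+P_{t+1}\hat w_t),\\
S_t&=Q+A^\top P_{t+1}A-P_t,\\
g_t&=(I+P_{t+1}\Phi)^{-1}\big(P_{t+1}(A\bar x_t+\hat w_t)+r_{t+1}\big).
\end{align*}
The input is $u_t=-R^{-1}B^\top g_t$. The estimate $\bar x_t$ and its covariance $\bar P_t^*$ come from a Kalman filter started at $(x_0,0)$. The filter uses the disturbance mean $\hat w_t+g_t/\lambda$ and the disturbance covariance $\Sigma_t^*$ that maximizes
\begin{equation}\label{cov}
\Tr[S_{t+1}\mathcal F(A\bar P_t^*A^\top+\Xi)+P_{t+1}\Xi]-\lambda\mathrm B^2(\Xi,\hat\Sigma_t)
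\end{equation}
over $\Xi\succeq0$.

\begin{theorem}\label{thm:gel}
Under Assumption~\ref{ass:bdd}, there is a constant $c_3$ such that, if $N\ge c_3n$, the following hold for all $\lambda\ge c_3$ with probability at least $1-ce^{-n}$.

(a) Every $\pi\in\Pi$ with $F^G_\lambda(\pi)\le\inf_\Pi F_\lambda^G+n/\lambda$ satisfies
\[
\cR(\pi)\le cn(\lambda^{-1}+\lambda n/N).
\]

(b) If Assumption~\ref{ass:inv} also holds, then
\[
\cR(\pi_\lambda^{\rm HY})\le cn(\lambda^{-2}+n/N).
\]
\end{theorem}

The proof, in Appendix~\ref{app:gel}, follows the usual route from concentration of sample moments to guarantees for Gelbrich ambiguity sets (see, e.g.,~\cite{nguyen}). With $\lambda=\sqrt{N/n}$, both regrets are $o(n)$ as soon as $N/n\to\infty$. Hence, under Assumptions~\ref{ass:bdd} and~\ref{ass:inv}, throughout the range
\[
n\ll N\le e^{\cI-\epsilon n},
\]
the approximate method is asymptotically optimal, while the exact method loses a constant factor under every admissible tuning.

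\section{Example}\label{sec:example}

Let $A$, $B$, $C$, $Q$, $Q_f$, $R$ and $\Sigma$ be identity matrices, and let $M=\sigma^2I$ and $x_0=(1,\dots,1)$. Both assumptions hold. We have $\bar P_{k|k-1}=s_kI$, where $s_1=1$ and $s_{k+1}=1+\sigma^2s_k/(\sigma^2+s_k)$. Therefore,
\[
e^\cI=(1+s_{T-1}/\sigma^2)^{n/2}.
\]
For $\sigma=1$, the threshold is $2^{n/2}$ when $T=2$ and $(5/2)^{n/2}$ when $T=3$. As $T$ increases, $e^{\cI/n}$ increases to the golden ratio.

For $T=2$ and general $\sigma$, the threshold is $(1+\sigma^{-2})^{n/2}$. A more accurate sensor thus makes the exact method need \emph{more} samples. This is a general feature: by Lemma~\ref{lem:info} and the data processing inequality, $\cI$ is nonincreasing in $M$.

\section{Conclusions and Future Work}

For the class of systems considered, we have identified the exponent of the sample complexity of exact Wasserstein-penalized control under partial observations. It is the information that the measurements carry about the first disturbance. The Gelbrich approximation, introduced for computational reasons, needs a number of samples that is only linear in the dimension.

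The lower bound concerns exact minimizers of the penalized problem with an empirical center. It does not cover approximate minimizers, restricted policy classes, or fitted Gaussian centers such as the one in the simulations of~\cite{hy22}. We have not determined whether the same threshold holds with hard stagewise Wasserstein constraints. For underactuated systems, our only lower bound on the regret is Proposition~\ref{prop:ol}. These extensions, and bounds that are uniform in the horizon, are left for future work.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:struct}}\label{app:struct}

A \emph{lifted strategy} draws a pair $(i_t,d_t)$ from a Borel kernel that depends on $\eta_{1:t}$, with $i_t$ uniform on $\{1,\dots,N\}$. It sets $w_t=w_t^{(i_t)}+d_t$ and receives the payoff $\mathcal C-\lambda\sum_t\|d_t\|^2$. Optimal couplings can be selected measurably as functions of their marginals~\cite[Cor.~5.22]{villani}. Hence, $F^W_\lambda(a)$ is the supremum of the expected payoff over lifted strategies with $\sum_t\E\|d_t\|^2<\infty$.

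Let $\delta_t:=2^{-t}\delta$. Call a strategy \emph{local} if $\|d_t\|\le\delta_tb$ at every stage and history. Let $F^{\rm loc}\le F_\lambda^W$ be the supremum over local strategies. Let $\mathcal K_k(\eta)$ be the set of vectors described by \eqref{form}--\eqref{formb}. It is nonempty, compact and convex, it varies continuously with $\eta$, and its elements have norm at most $cb$. Let $\mathcal B$ be the set of policies with $a_k(\eta)\in\mathcal K_k(\eta)$ for all $k$ and $\eta$.

\emph{Step 1: Conditional means lie in $\mathcal K_k$.} Fix a local strategy. The posterior probability of $\bi$ given $\eta$ is proportional to an average, over the displacements, of
\[
\exp(-\|\eta-H(z^\bi+d')\|^2/2),\quad d':=(\Sigma^{-1/2}d_s)_{s<k}.
\]
The averaging measure is the product of the laws of $d_s$ given $(i_s,\eta_{1:s})$. Setting $d'=0$ changes the exponent by at most $c\delta(b^2+\|\eta\|^2)$. For a suitable $c_0$, the posterior thus satisfies the first bound in~\eqref{formb}. The indices $i_s$ with $s\ge k$ are uniform given $\eta$, and all displacements have norm at most $\delta b$. Enlarging $c_0$, we obtain
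\begin{equation}\label{inK}
\E[Z_k\zeta_k+U_kw\mid\eta]\in\mathcal K_k(\eta).
\end{equation}
The same calculation bounds the density of $\eta$ below by a positive function $\varphi_k$ that does not depend on the local strategy. Set $\|a\|_*^2:=\|a_0\|^2+\sum_{k\ge1}\int\|a_k\|^2\varphi_k\,\mathrm d\eta$.

\emph{Step 2: $F_\lambda^W=F^{\rm loc}$ on $\mathcal B$.} For $a\in\mathcal B$, Lemma~\ref{lem:est} gives $0\le\mathcal C\le cb^2+c\sum_t\|d_t\|^2$. Take any lifted strategy, and truncate it by replacing $d_t$ with zero whenever $\|d_t\|>\delta_tb$. Couple the two plays so that they agree until the first truncation. If there is none, their payoffs agree.

Otherwise, let $t$ be the first truncation time, and cancel the common penalty incurred before $t$. For $\lambda\ge c$, the original payoff is then at most $cb^2-(\lambda-c)\delta_t^2b^2$. The truncated payoff is at least
\[
-\lambda\sum_{s>t}\delta_s^2b^2\ge-\lambda\delta_t^2b^2/3.
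\]
For a suitable $c_1$ and all $\lambda\ge c_1/\delta^2$, truncation therefore never decreases the payoff.

\emph{Step 3: Projection.} Given any policy $a$, let $a'_k(\eta)$ be the Euclidean projection of $a_k(\eta)$ onto $\mathcal K_k(\eta)$. For every $m\in\mathcal K_k(\eta)$,
\[
\|a_k-m\|^2\ge\|a'_k-m\|^2+\|a_k-a_k'\|^2.
\]
Take $m$ to be the conditional mean in~\eqref{inK}. Then~\eqref{cost} and Step~2 give
\[
F_\lambda^W(a)\ge F^{\rm loc}(a)\ge F^W_\lambda(a')+\|a-a'\|_*^2.
\]
Thus, it suffices to minimize over $\mathcal B$, where the objective is finite, and every minimizer agrees almost everywhere with a member of $\mathcal B$.

For $a,a'\in\mathcal B$, the parallelogram identity gives
\[
F^{\rm loc}\Big(\frac{a+a'}2\Big)\le\frac{F^{\rm loc}(a)+F^{\rm loc}(a')}2-\frac{\|a-a'\|_*^2}4.
\]
This proves uniqueness. It also shows that a minimizing sequence in $\mathcal B$ is Cauchy, so a subsequence converges almost everywhere to a member of $\mathcal B$. By bounded convergence under each local strategy, the limit is a minimizer.\hfill$\square$

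\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Let $X_t:=P_t^{-1}+\Phi$ and $X_t^\circ:=(P_t^\circ)^{-1}+BR^{-1}B^\top$. Then~\eqref{ric} reads $P_t=Q+A^\top X_{t+1}^{-1}A$. Admissibility and backward induction give $P_t\succeq P_t^\circ\succeq\kappa^{-1}I$ and
\begin{equation}\label{X}
BR^{-1}B^\top\preceq X_t\preceq X_t^\circ-\lambda^{-1}I,\quad1\le t\le T.
\end{equation}
In particular, $X_t^{\pm1}$ and $(X_t^\circ)^{\pm1}$ have norm at most $c$, uniformly over admissible $\lambda$.

Given $p_1\in\mathbb R^n$, set $p_{t+1}:=X_{t+1}^{-1}AP_t^{-1}p_t$. Define $\Delta x_0:=0$ and $\Delta u_0:=B^{-1}(P_1^{-1}-\lambda^{-1}I)p_1$. Let $\Delta w_t:=p_{t+1}/\lambda$ for $t\ge0$, and let
\[
\Delta x_t:=P_t^{-1}p_t,\quad\Delta u_t:=-R^{-1}B^\top p_{t+1}\quad\text{for }t\ge1.
\]
These deterministic sequences satisfy the state equation. They also satisfy $Q\Delta x_t=p_t-A^\top p_{t+1}$ for $1\le t<T$, and $Q_f\Delta x_T=p_T$.

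Translate $\pi$ and $\gamma$ as follows. Each player subtracts $(C\Delta x_s,\Delta u_s)$ from the observed history, applies the original policy, and shifts the result by $\Delta u_t$ or $\Delta w_t$. The new trajectory is $(x+\Delta x,u+\Delta u,w+\Delta w)$, and translation is a bijection on adversary policies. If $\mathbb P_t$ has mean $\bar w_t$, the shift changes $W_2(\mathbb P_t,\mathbb Q_t)^2$ by $2\Delta w_t^\top(\bar w_t-\hat w_t)+\|\Delta w_t\|^2$. Summation by parts gives
\begin{multline*}
x_T^\top Q_f\Delta x_T+\sum_{t=1}^{T-1}x_t^\top Q\Delta x_t\\
=p_1^\top Ax_0+\sum_{t=0}^{T-1}p_{t+1}^\top(Bu_t+w_t).
\end{multline*}
All these variables are integrable because $F_\lambda^W(\pi)<\infty$. In the change of the expected payoff, the terms in $w_t$ cancel against the penalty, and the terms in $u_t$ with $t\ge1$ cancel against the input cost. The change is therefore a deterministic quadratic form in $p_1$ plus twice
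\begin{multline*}
p_1^\top(Ax_0+Bu_0)+\Delta u_0^\top Ru_0+\sum_tp_{t+1}^\top\hat w_t\\
=p_1^\top(Ax_0+X_1B^{-\top}Ru_0+e).
\end{multline*}
Here, $e$ does not depend on $p_1$, and $\|e\|\le c\|\hat w\|$.

This change does not depend on $\gamma$, so it is also the change in $F_\lambda^W$. Optimality of $\pi$ forces the linear term to vanish, which gives
\[
u_0=-R^{-1}B^\top X_1^{-1}(Ax_0+e).
\]
Meanwhile, $K_0^\circ=-R^{-1}B^\top(X_1^\circ)^{-1}A$. By~\eqref{X}, the smallest singular value of
\[
X_1^{-1}-(X_1^\circ)^{-1}=X_1^{-1}(X_1^\circ-X_1)(X_1^\circ)^{-1}
\]
is at least $1/(c\lambda)$. The claim follows from Assumption~\ref{ass:inv} and the bound $\cR(\pi)\ge\|R_0^{1/2}(u_0-K_0^\circ x_0)\|^2$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

Fix $k$, and let $\sg$ be the standard Gaussian law on $\mathbb R^{kn}$. The letter $S$ ranges over nonempty subsets of $\{0,\dots,k-1\}$. Let $E_S^\top z$ be the blocks of $z$ indexed by $S$, and write $E:=E_{\{0\}}$. A subscript $S$ on a law or a density denotes the corresponding marginal.

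Let $f_\eta^{L,V}$ be the density of $\cN(L\eta,V)$ with respect to $\sg$, and let $f_\eta:=f_\eta^{L^\circ,\Omega}$. Bayes' rule gives
\begin{equation}\label{Z}
\hat q_\eta(\bi)=\frac{f_\eta(z^\bi)}{N^k\mathcal Z_\eta},\qquad\mathcal Z_\eta:=N^{-k}\sum_\bi f_\eta(z^\bi).
\end{equation}
Suppose that $\eta\sim\cN(0,Y)$ and $z\mid\eta\sim\cN(L\eta,V)$. The means of $\log(f_\eta^{L,V}/f_\eta)$ and $\log f^{L,V}_{\eta,S}$ are the averaged relative entropies $\sd(L,V)$ and $\sd_S(L,V)$, respectively, where
\begin{align*}
2\sd={}&\Tr[\Omega^{-1}(L-L^\circ)Y(L-L^\circ)^\top]\\
&+\Tr[\Omega^{-1}V]-\log\det(\Omega^{-1}V)-kn,\\
2\sd_S={}&\Tr[E_S^\top(LYL^\top+V)E_S]\\
&-\log\det(E_S^\top VE_S)-|S|n.
\end{align*}
Both functions are convex, and $\sd_S(L^\circ,\Omega)=\mathrm I(w_S;\eta)$. If $\|L\|$ and $\|V\|$ are $O(1)$, then both log-densities have variance $O(n)$. Indeed, each is a constant plus half the difference of the squared norms of two centered Gaussian vectors with bounded covariance.

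We use the following truncated second-moment bound. It is a version of the soft covering argument for multiple-access channels~\cite{steinberg}; see also~\cite{cd} for $k=1$.

\begin{lemma}\label{lem:cover}
Let $f$ be a probability density with respect to $\sg$, and let $h$ be a Borel vector-valued function. Suppose that, on a Borel set $\mathcal E$, we have $\|h\|\le1$ and $f_S\le N^{|S|}e^{-\tau}$ for all $S$. Then $\phi:=hf\mathbf 1_{\mathcal E}$ satisfies
\[
\E\Big\|N^{-k}\sum_\bi\phi(z^\bi)-\int\phi\,\mathrm d\sg\Big\|^2\le2^ke^{-\tau}.
\]
\end{lemma}

\begin{proof}
Expand the square. Two index tuples that agree in no position give independent terms. The pairs that agree exactly on $S$ form a fraction at most $N^{-|S|}$ of all pairs. Each of them contributes at most
\[
\E\big\|\E[\phi\mid E_S^\top z]\big\|^2\le\E\big[f_S^2\mathbf 1_{\{f_S\le N^{|S|}e^{-\tau}\}}\big]\le N^{|S|}e^{-\tau},
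\]
where $z\sim\sg$. Summing over $S$ proves the claim.
\end{proof}

\emph{Proof of part (b).} Let $\tau:=(\log N-\cI)/2$. Let $\mathcal E_\eta$ be the set where $\|z-L^\circ\eta\|^2\le2kn$ and $f_{\eta,S}\le N^{|S|}e^{-\tau}$ for all $S$. By Lemma~\ref{lem:info}, the mean of $\log f_{\eta,S}$ is at most $|S|\log N-2\tau$. Since $\tau/\sqrt n\to\infty$ and $\Omega\preceq I$, Chebyshev's inequality shows that $z\in\mathcal E_\eta$ with probability $1-o(1)$ under the true joint law.

Apply Lemma~\ref{lem:cover} with $h=1$ and with $h=(z-L^\circ\eta)/\sqrt{2kn}$. In both cases, the terms outside $\mathcal E_\eta$ contribute $o(1)$ in $L^1$, by the Cauchy--Schwarz inequality. Hence, $\mathcal Z_\eta\to1$, and $\hat m:=\sum_\bi\hat q_\eta(\bi)z^\bi$ satisfies $\|\hat m-L^\circ\eta\|^2/n\to0$. Both limits hold in probability over $\eta$ and the data.

It remains to integrate over $\eta$. Since $\int e^{\|z\|^2/4}\mathrm d\sg=2^{kn/2}$, the event $N^{-k}\sum_\bi e^{\|z^\bi\|^2/4}\le e^{kn}$ has probability tending to one. On this event, Jensen's inequality gives $N^{-k}\sum_\bi\|z^\bi\|^2\le4kn$. Applied to the normalizing constant of $\hat q_\eta$, it then gives $N^k\hat q_\eta\le e^{c(n+\|\eta\|^2)}$. Therefore,
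\[
e^{\|\hat m\|^2/4}\le\sum_\bi\hat q_\eta(\bi)e^{\|z^\bi\|^2/4}\le e^{c(n+\|\eta\|^2)}.
\]
Thus, $\|\hat m-L^\circ\eta\|^2/n$ is uniformly integrable on this event, and part (b) follows.

\emph{Proof of part (a).} Suppose that the claim fails for every $\beta>0$. A diagonal argument gives a subsequence and numbers $\beta=\beta_n\to0$ such that the event $\mathcal A:=\{\max_k\rho_k^\beta<\beta n\}$ has probability $p\ge1/\log n$. Pass to a further subsequence along which $(\log N)/n\to r$ and $\cI_j/n\to\iota_j$ for every $j$. Since $\iota_0\le r<\iota_{T-1}$, we can fix $k\ge1$ with
\begin{equation}\label{k}
\iota_{k-1}\le r<\iota_k.
\end{equation}

\emph{Step 1: The last measurement is informative about $w_0$.} The covariance of $z$ given $\eta_{1:k-1}$ is $\Omega_-:=(\Omega^{-1}-H_k^\top H_k)^{-1}\preceq I$. The Kalman update gives
\[
\Omega_--\Omega=\Omega H_k^\top(I+H_k\Omega_-H_k^\top)H_k\Omega.
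\]
By Lemma~\ref{lem:info} and the concavity of $\log\det$,
\[
\cI_k-\cI_{k-1}=\frac12\log\frac{\det(E^\top\Omega_-E)}{\det(E^\top\Omega E)}\le c\|H_k\Omega E\|_F^2.
\]
Thus,~\eqref{k} implies
\begin{equation}\label{info}
\liminf\|H_k\Omega E\|_F^2/n>0.
\end{equation}

\emph{Step 2: Averaging over the data.} Choose a minimizer $q$ in~\eqref{rho} that is measurable in $\eta$ and the data. This is possible because the objective is continuous and the compact feasible set varies continuously. Draw the data conditionally on $\mathcal A$, draw $\eta$ independently, and then draw $\bi$ from $q$. Set $z':=z^\bi$, and let $\mu_\eta$ be its law given $\eta$ alone. Define
\[
L:=\E[z'\eta^\top]Y^{-1},\quad V:=\E[(z'-L\eta)(z'-L\eta)^\top].
\]
The vector $H_k(L-L^\circ)\eta$ is the linear regression on $\eta$ of the vector inside the norm in~\eqref{rho}. Since $Y\succeq I$,
\begin{equation}\label{close}
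\|H_k(L-L^\circ)\|_F^2\le\beta n=o(n).
\end{equation}

A union bound over the indices in $S$ gives $\mu_{\eta,S}\le p^{-1}N^{|S|}\sg_S$. Hence, $V\succ0$ and $\mathrm D(\mu_{\eta,S}\|\sg_S)\le|S|\log N-\log p$. Next, $z^\bi$ has law $\sg$ if the data are unconditioned and $\bi$ is uniform. The data processing inequality therefore gives, for fixed $\eta$,
\[
\mathrm D(\mu_\eta\|\sg)\le-\log p+\E\Big[\sum_\bi q(\bi)\log(N^kq(\bi))\Bigm|\mathcal A\Big].
\]
Insert the constraint on $q$ and~\eqref{Z}, and subtract $\int\log f_\eta\,\mathrm d\mu_\eta$. This yields
\begin{multline*}
\mathrm D(\mu_\eta\|\cN(L^\circ\eta,\Omega))\\
\le-\log p+\beta(n+\|\eta\|^2)+\E[-\log\mathcal Z_\eta\mid\mathcal A,\eta].
\end{multline*}

Now average these bounds over $\eta$. Replacing $\mu_\eta$ with $\cN(L\eta,V)$ preserves the second moments of $(z',\eta)$, and hence all Gaussian cross-entropies involved. By the maximum entropy property of Gaussian laws, it does not decrease the conditional entropy of any $E_S^\top z'$ given $\eta$. Consequently,
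\begin{equation}\label{dbounds}
\begin{split}
\sd_S(L,V)&\le|S|\log N+o(n),\\
\sd(L,V)&\le\E[-\log\mathcal Z_\eta\mid\mathcal A]+o(n).
\end{split}
\end{equation}

Suppose first that $r=0$. The first bound, for the full set $S$, gives $\|L\|_F^2=o(n)$. Then $\|H_kL^\circ\|_F^2=o(n)$ by~\eqref{close}. The last block column of $H_kL^\circ$ is the $n_y\times n_y$ matrix $H_k\Omega H_k^\top$, whose trace is therefore $o(n)$. Since $\Omega\succeq\Omega EE^\top\Omega$, this contradicts~\eqref{info}. From now on, assume that $r>0$.

\emph{Step 3: An entropy projection.} Let $m:=\log N-2n^{3/4}$, and consider
\[
\psi:=\min_{L',\,V'\succ0}\{\sd(L',V')\mid\sd_S(L',V')\le|S|m\ \ \forall S\}.
\]
This is a Gaussian instance of Csisz\'ar's projection~\cite{csiszar}. The objective has compact sublevel sets, and $(0,I)$ is strictly feasible for large $n$. Hence, there are an optimizer $(L^*,V^*)$ and multipliers $\alpha_S\ge0$ such that
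\[
\mathcal L:=\sd+\sum_S\alpha_S(\sd_S-|S|m)
\]
attains its minimum $\psi$ at $(L^*,V^*)$. We have $0\le\psi\le\mathcal L(0,I)$, $\sd_S(0,I)=0$ and $\sd(0,I)=O(n)$. It follows that $\alpha:=\sum_S\alpha_S=O(1)$.

Let $\Lambda:=\sum_S\alpha_SE_SE_S^\top$. It is block diagonal, with blocks $\Lambda_sI$, where $\Lambda_s:=\sum_{S\ni s}\alpha_S$. Stationarity of $\mathcal L$ reads
\begin{align*}
L^*&=(\Omega^{-1}+\Lambda)^{-1}H^\top,\\
\Omega^{-1}+\Lambda&=(V^*)^{-1}+\sum_S\alpha_SE_S(E_S^\top V^*E_S)^{-1}E_S^\top.
\end{align*}
Each matrix $E_S(E_S^\top V^*E_S)^{-1}E_S^\top$ is at most $(V^*)^{-1}$. Thus, $V^*\preceq(1+\alpha)I$. Also, $\|L^*\|\le c$.

\emph{Step 4: $L$ is close to $L^*$.} Write $f_\eta^*:=f_\eta^{L^*,V^*}$. Let $\mathcal E_\eta$ now be the set where
\begin{align*}
\log f^*_{\eta,S}&\le|S|\log N-n^{3/4}\quad\text{for all }S,\\
\log(f_\eta^*/f_\eta)&\le\psi+n^{3/4}.
\end{align*}
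When $z\mid\eta\sim\cN(L^*\eta,V^*)$, Chebyshev's inequality shows that $z\notin\mathcal E_\eta$ with probability $O(n^{-1/2})$. By Lemma~\ref{lem:cover}, the average $\mathcal Z':=N^{-k}\sum_\bi(f_\eta^*\mathbf 1_{\mathcal E_\eta})(z^\bi)$ satisfies $\E|\mathcal Z'-1|=O(n^{-1/2})$ for unconditioned data. Since $\mathcal Z_\eta\ge e^{-\psi-n^{3/4}}\mathcal Z'$, we have
\[
-\log\mathcal Z_\eta\le\psi+n^{3/4}+\log2
\]
outside an event of probability $O(n^{-1/2})$.

On the exceptional event, use Jensen's bound $-\log\mathcal Z_\eta\le-N^{-k}\sum_\bi\log f_\eta(z^\bi)$, whose right-hand side has $L^2$ norm $O(n)$. The Cauchy--Schwarz inequality then gives $\E(-\log\mathcal Z_\eta-\psi)^+=O(n^{3/4})$. Conditioning on $\mathcal A$ costs a factor of at most $\log n$. Hence,~\eqref{dbounds} yields $\mathcal L(L,V)\le\psi+o(n)$.

The function $\mathcal L$ is the sum of a function of $V$ and a quadratic function of $L$. Since $\Omega^{-1}+\Lambda\succeq I$ and $Y\succeq I$, we have $\mathcal L(L,V)\ge\psi+\frac12\|L-L^*\|_F^2$. Therefore, $\|L-L^*\|_F^2=o(n)$. With~\eqref{close}, this gives $\|H_k(L^\circ-L^*)\|_F^2=o(n)$. Taking the trace of the last block column, we obtain
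\begin{equation}\label{trace}
\Tr\big[H_k\big(\Omega-(\Omega^{-1}+\Lambda)^{-1}\big)H_k^\top\big]=o(n).
\end{equation}

\emph{Step 5: $\Lambda_0$ stays away from zero.} The function $\sd$ attains its minimum, zero, at $(L^\circ,\Omega)$. On the set $\{V\preceq(1+\alpha)I\}$, it is strongly convex in the Frobenius norm, with modulus bounded away from zero. Thus, $(L^*,V^*)$ is within distance $O(\sqrt\psi)$ of $(L^\circ,\Omega)$. At the latter point, the convex function $\sd_{\{0\}}$ equals $\cI_k$, and its gradient has Frobenius norm $O(\sqrt n)$. Hence,
\[
\cI_k-m\le\cI_k-\sd_{\{0\}}(L^*,V^*)\le O(\sqrt{n\psi}).
\]
By~\eqref{k}, this implies $\liminf\psi/n>0$. On the other hand, Lemma~\ref{lem:info} and~\eqref{k} give
\[
\psi\le\mathcal L(L^\circ,\Omega)\le\sum_{s=0}^{k-1}\Lambda_s(\cI_{k-s}-m)\le\Lambda_0\cI_k+o(n).
\]
It follows that $\liminf\Lambda_0>0$.

Finally, $\Lambda\succeq\Lambda_0EE^\top$ and the Woodbury identity give
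\begin{align*}
\Omega-(\Omega^{-1}+\Lambda)^{-1}&\succeq\Omega E(\Lambda_0^{-1}I+E^\top\Omega E)^{-1}E^\top\Omega\\
&\succeq\frac{\Lambda_0}{1+\Lambda_0}\,\Omega EE^\top\Omega.
\end{align*}
Together with~\eqref{info}, this contradicts~\eqref{trace}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gel}}\label{app:gel}

For $N\ge n$, standard Gaussian concentration bounds~\cite[Ths.~3.1.1 and~4.6.1]{vershynin} show that
\[
\|\hat w_t\|+\|\hat\Sigma_t-\Sigma\|\le c\sqrt{n/N}\quad\text{for all }t
\]
with probability at least $1-ce^{-n}$. We work on this event and take $c_3$ large enough that $\hat\Sigma_t\succ0$. Since $\mathrm B(\hat\Sigma_t,\Sigma)\le\|\hat\Sigma_t^{1/2}-\Sigma^{1/2}\|_F\le c\sqrt n\|\hat\Sigma_t-\Sigma\|$, we have
\[
\Delta^2:=\sum_t\mathrm G(\mathbb Q_t,\mathbb P^\circ)^2\le cn^2/N.
\]

(a) Let $\pi^\circ$ play against any adversary, and let $(\bar w_t,\Sigma_t)$ be the moments of $\mathbb P_t$. Let $O_t\succeq0$ solve $O_t\Sigma O_t=\Sigma_t$, so that $\Theta_t:=O_t\Sigma$ is the cross-covariance of an optimal coupling of $\cN(0,\Sigma_t)$ and $\cN(0,\Sigma)$. Define
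\[
\tilde w_t:=\Theta_t^\top\Sigma_t^\dagger(w_t-\bar w_t)+(\Sigma-\Theta_t^\top\Sigma_t^\dagger\Theta_t)^{1/2}\xi_t,
\]
where $\dagger$ denotes the pseudoinverse and the $\xi_t$ are fresh standard Gaussian vectors. Given the past, $\tilde w_t$ has mean zero and covariance $\Sigma$, and its mean squared distance from $w_t$ is $\mathrm G(\mathbb P_t,\mathbb P^\circ)^2$. Thus, $(\tilde w,v)$ has the same first and second moments as the true noise.

Under $\pi^\circ$, the cost is the squared norm of an affine function of $(w,v)$ that is $c$-Lipschitz in $w$. Let $s^2:=\sum_t\E\,\mathrm G(\mathbb P_t,\mathbb Q_t)^2$. The triangle inequality gives $\sqrt{\E\,\mathcal C}\le\sqrt{J^\circ(\pi^\circ)}+c\Delta+cs$. Maximizing over $s$ for $\lambda\ge2c^2$, we obtain
\[
F^G_\lambda(\pi^\circ)\le\frac\lambda{\lambda-c^2}\big(\sqrt{J^\circ(\pi^\circ)}+c\Delta\big)^2.
\]
Since the adversary may play the true law,
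\[
J^\circ(\pi)-\lambda\Delta^2\le F_\lambda^G(\pi)\le F_\lambda^G(\pi^\circ)+n/\lambda.
\]
Using $J^\circ(\pi^\circ)\le cn$ and $2\sqrt n\Delta\le n/\lambda+\lambda\Delta^2$, we conclude that $\cR(\pi)\le c(n/\lambda+\lambda\Delta^2)$.

(b) For $c_3$ large, $\Phi\succeq0$. Hence, $S_t\succeq0$ and $\|P_t-P_t^\circ\|\le c/\lambda$. Since $\mathcal F$ is matrix concave and $\hat\Sigma_t\succ0$, the objective~\eqref{cov} is strictly concave.

Suppose inductively that $\|\bar P_t^*\|\le c$. On the set $\{0\preceq\Xi\preceq4\|\hat\Sigma_t\|I\}$, the gradient $\Upsilon(\Xi)$ of the trace term in~\eqref{cov} is continuous and has norm at most $c$. For $\lambda\ge2c$, the map
\[
\Xi\mapsto(I-\Upsilon(\Xi)/\lambda)^{-1}\hat\Sigma_t(I-\Upsilon(\Xi)/\lambda)^{-1}
\]
sends this set into itself. By Brouwer's theorem, it has a fixed point, which is positive definite. The gradient of $\mathrm B^2(\Xi,\hat\Sigma_t)$ at $\Xi\succ0$ is $I-O$, where $O\succ0$ solves $O\Xi O=\hat\Sigma_t$. The fixed point is therefore stationary for~\eqref{cov} and equals $\Sigma_t^*$. Hence, $\|\Sigma_t^*-\hat\Sigma_t\|\le c/\lambda$. The bound $\bar P_{t+1}^*\preceq A\bar P_t^*A^\top+\Sigma_t^*$ continues the induction.

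Let $\varepsilon:=\lambda^{-1}+\sqrt{n/N}$. Setting $\lambda^{-1}=0$, $\hat w=0$ and $\Sigma_t^*=\Sigma$ in the algorithm gives $\pi^\circ$. The gains are computed by a number of sums, products and inversions that depends only on $T$, and all matrices and inverses involved are bounded. Thus, $a_t-a_t^\circ$ is a linear function of $(x_0,\eta_{1:t})$ with operator norm at most $c\varepsilon$, plus a vector of norm at most $c\|\hat w\|$. By~\eqref{regret}, the regret is at most $cn\varepsilon^2$.\hfill$\square$

\end{document}
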